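# Speed limits for composite iterative schemes for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the error-free shrinking projection scheme for a composition of $N$ resolvents can converge on its most favourable problems. In a Hilbert space, the error after $n$ steps is at least $\frac12(N+1)^{-n}$ times the initial error, for all operators with a common zero and all parameters. The ratio $1/(N+1)$ is attained asymptotically in the plane. For a cofinite Legendre function with the usual regularity on a reflexive Banach space, a uniform one-step barrier exists exactly when the Bregman distance is quasi-symmetric.

We then consider linear problems in Hilbert spaces, with constant parameters, whose composite resolvent contracts towards the solution set. From every starting point, the number of correct digits is at most a constant times the square root of the number obtained by the best Krylov method. The square root is optimal. Under a spectral condition, linear convergence fails from generic starting points, also for compact nonlinear perturbations that contract towards a unique solution.

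**AMS Subject Classification:** 47H05, 47J25, 41A25

**Keywords:** Maximal monotone operator, Shrinking projection method, Bregman distance, Rate of convergence, Krylov subspace

## Introduction

Let $E\neq\{0\}$ be a real reflexive Banach space, and let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone operators with $F:=\bigcap_iA_i^{-1}(0^*)\ne\emptyset$. When $A_i=\partial g_i$, the points of $F$ are the common minimizers of the convex functions $g_i$.

For one operator in a Hilbert space, Rockafellar [1] studied the proximal point algorithm

$$x_{n+1}=(I+\lambda_nA)^{-1}x_n.\tag{1.1}$$

He showed that it converges superlinearly if $\lambda_n\to\infty$ and $A^{-1}$ is Lipschitz continuous at $0$.

In 2010, Reich and Sabach [2] obtained strong convergence in reflexive spaces by means of the Bregman distance $D_f$. Without its error terms, their scheme is

$$\begin{cases}y_n^i=\mathrm{Res}^f_{\lambda_n^iA_i}(x_n),\\ C_n=\{z:D_f(z,y_n^i)\le D_f(z,x_n),\ i=1,\dots,N\},\\ Q_n=\{z:\langle\nabla f(x_1)-\nabla f(x_n),z-x_n\rangle\le0\},\\ x_{n+1}=P^f_{C_n\cap Q_n}(x_1).\end{cases}\tag{1.2}$$

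In 2011, Cholamjiak, Cho and Suantai [3] composed the resolvents and used the shrinking projections of Takahashi, Takeuchi and Kubota [4]:

$$\begin{cases}x_1\in E,\quad C_1=E,\\ y_n=\mathrm{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\ C_{n+1}=\{z\in C_n:D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\ x_{n+1}=P^f_{C_{n+1}}(x_1).\end{cases}\tag{1.3}$$

They proved that $x_n\to q:=P_F^f(x_1)$ if $e_n\to0$ and $\liminf_n\lambda_n^i>0$ for every $i$. Related methods are surveyed in [5].

This theorem admits arbitrarily large parameters and arbitrarily well-conditioned operators. It is therefore natural to ask *how fast (1.3) can possibly converge* when $e_n=0$.

The lower bounds of complexity theory [6,7] do not answer this question, since they concern specially chosen hard problems. For linear problems with constant parameters there is also the classical bound by best Krylov approximation. It holds for each individual problem, but for a contraction it cannot exclude linear convergence. Closer in spirit is the lower bound of Canon and Cullum [8] for individual runs of the Frank–Wolfe algorithm. We know of no such result for (1.3), which retains all its earlier constraints.

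In this article, we give two answers. The first applies to all operators. In a Hilbert space the best possible ratio of convergence is exactly $1/(N+1)$ (Theorems 3.1 and 3.3), whereas (1.2) cannot do better than $1/2$. For cofinite $f$ satisfying the hypotheses of [3], Theorem 3.2 determines when a one-step barrier exists and gives its exact value for $N=1$.

The second answer is a sharp square-root law for contractive linear problems in Hilbert spaces with constant parameters (Theorems 3.4 and 3.6). For example, let $Au=u-u''$ in $L^2(\mathbb R)$ and $\lambda_n=1$. Then (1.1) at least halves the error at each step, while the error of (1.3) stays above $e^{-C\sqrt n}$ from *every* nonzero starting point, with $C$ depending on that point. Finally, Theorem 3.7 excludes linear convergence from generic starting points for a class of nonlinear problems.

## Preliminaries and lemmas

As in [3], $f:E\to\mathbb R$ is a Legendre function which, on bounded sets, is bounded, uniformly Fréchet differentiable and totally convex. It is *cofinite* if $\operatorname{dom}f^*=E^*$. In that case $f^*$ is strictly convex and differentiable on $E^*$, and $\nabla f^*=(\nabla f)^{-1}$ [9]. By the *Hilbert case* we mean that $E=H$ is a real Hilbert space and $f=\frac12\|\cdot\|^2$. Spectra refer to the complexification.

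The Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies

$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the projection $P_C^f(x)$ minimizes $D_f(\cdot,x)$ over $C$. It is the unique $z\in C$ at which $\nabla f(x)-\nabla f(z)$ is an outer normal to $C$. The resolvent of $A$ is $\mathrm{Res}_A^f=(\nabla f+A)^{-1}\circ\nabla f$.

**Lemma 2.1.** [2] *If $A$ is maximal monotone, $0^*\in Ap$, $\lambda>0$ and $y=\mathrm{Res}^f_{\lambda A}(x)$, then $D_f(p,y)+D_f(y,x)\le D_f(p,x)$.*

From now on, $\{x_n\}$ is generated by (1.3) with $e_n=0$, arbitrary $\lambda_n^i>0$ and $x_1\notin F$. It *converges linearly* if $\|x_n-q\|=O(\theta^n)$ for some $\theta<1$. Put

$$\Delta_n=D_f(q,x_1)-D_f(x_n,x_1),\qquad h_k(z)=D_f(z,y_k)-D_f(z,x_k).$$

Each $h_k$ is affine, $C_n=\{z:h_k(z)\le0\text{ for }k<n\}$, and $h_k(q)\le0$ by Lemma 2.1. The convexity of $D_f(\cdot,x_1)$ gives

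$$\Delta_n\le\|\nabla f(x_1)-\nabla f(q)\|\,\|x_n-q\|.\tag{2.2}$$

**Lemma 2.2.** *There are numbers $\mu_{n,k}\ge0$ $(k<n)$ such that $\mu_{n,k}h_k(x_n)=0$ and*

$$\nabla f(x_1)-\nabla f(x_n)=\sum_{k<n}\mu_{n,k}\big(\nabla f(x_k)-\nabla f(y_k)\big).\tag{2.3}$$

*For every $z\in E$, they satisfy*

$$D_f(z,x_1)-D_f(x_n,x_1)=D_f(z,x_n)-\sum_{k<n}\mu_{n,k}h_k(z).\tag{2.4}$$

*Proof.* By Farkas' lemma, the normal cone to the polyhedron $C_n$ at $x_n$ is generated by the gradients of the active $h_k$. This gives (2.3). Hence $\sum_k\mu_{n,k}h_k(z)=\langle\nabla f(x_1)-\nabla f(x_n),z-x_n\rangle$, and (2.4) follows from (2.1). ∎

Let $\kappa_N\in[1,\infty]$ be the least constant such that

$$D_f(u_0,u_N)\le\kappa_N\sum_{i=1}^ND_f(u_i,u_{i-1}),\qquad\forall u_0,\dots,u_N\in E.$$

In the Hilbert case $\kappa_N=N$. The number $1/\kappa_1$ is the symmetry coefficient of [10], and $D_f$ is *quasi-symmetric* if $\kappa_1<\infty$. This holds for $f=\|\cdot\|^p$ on $L^p$, $1<p<\infty$ [11]. The link between quasi-symmetry and a quasi-triangle inequality is known from Monge–Ampère theory [12]. We include a proof of the form we need.

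**Lemma 2.3.** *If $\kappa_1<\infty$, then $\kappa_N<\infty$ for every $N$.*

*Proof.* Let $x,y,z\in E$, $w=2y-x$ and $\psi(t)=D_f(x+t(y-x),x)$. For $t>0$,

$$t\psi'(t)=\psi(t)+D_f(x,x+t(y-x))\le(1+\kappa_1)\psi(t),$$

so $\psi(2)\le2^{1+\kappa_1}\psi(1)$. By (2.1) and the monotonicity of $\nabla f$, we obtain $D_f(w,y)\le D_f(w,x)\le2^{1+\kappa_1}D_f(y,x)$. Adding (2.1) for the triples $(x,y,z)$ and $(w,y,z)$ gives

$$D_f(x,z)\le D_f(x,y)+D_f(w,y)+2D_f(y,z)\le(\kappa_1+2^{1+\kappa_1})D_f(y,x)+2D_f(y,z).$$

Thus $\kappa_N\le\max\{\kappa_1+2^{1+\kappa_1},2\kappa_{N-1}\}$. ∎

With the multipliers of Lemma 2.2, define polynomials

$$p_1=1,\qquad p_n(t)=1+(t-1)\sum_{k<n}\mu_{n,k}p_k(t).\tag{2.5}$$

Then $\deg p_n\le n-1$ and $p_n(2)\ge1$. For $\gamma\in(0,1)$, we write $L=2/(1-\gamma)$. The next lemma is the source of the square-root law.

**Lemma 2.4.** *In the Hilbert case, suppose that $q=0$ and $\|y_k\|\le\gamma\|x_k\|$ for all $k$. If $j\ge0$ is an integer and $\|x_n\|\le\frac14L^{-j}\|x_1\|$, then $p_n(2)\ge L^{j(j-1)/2}$.*

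*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $j\geq1$. If $\mu_{n,k}>0$, then $\|x_n-x_k\|=\|x_n-y_k\|$. Hence $\|x_k\|-\|x_n\|\le\|x_n\|+\gamma\|x_k\|$, that is,

$$\|x_k\|\le L\|x_n\|\le\tfrac14L^{1-j}\|x_1\|.$$

By (2.3),

$$\tfrac12\|x_1\|\le\|x_1-x_n\|\le2\sum_k\mu_{n,k}\|x_k\|\le\tfrac12L^{1-j}\|x_1\|\sum_k\mu_{n,k}.$$

So $\sum_k\mu_{n,k}\ge L^{j-1}$. The induction hypothesis applies to every $k$ with $\mu_{n,k}>0$, and (2.5) gives $p_n(2)\ge L^{j-1}L^{(j-1)(j-2)/2}$. ∎

**Lemma 2.5.** *Let $S$ be a linear operator on $H$ with $\|S\|\le\gamma<1$, and let $a\in H$, $R\geq0$. Suppose that $\|p(S)a\|\ge R|p(1)|$ for all real polynomials of degree at most $n$. Then all such polynomials satisfy $\|p(S)a\|\ge(3L)^{-n}R|p(2)|$.*

*Proof.* Write $p(t)=r(t)\prod_l(t-z_l)$, where the $z_l$ are the roots of modulus greater than $(1+\gamma)/2$. The polynomial $r$ is real, and each of its roots $z$ satisfies $|2-z|\le3\le3L|1-z|$. Hence $\|r(S)a\|\ge(3L)^{-\deg r}R|r(2)|$. For the remaining factors,

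$$\|(S-z_l)v\|\ge(|z_l|-\gamma)\|v\|\ge(3L)^{-1}|2-z_l|\,\|v\|,$$

because $(2+s)/(s-\gamma)\le3L$ for $s\ge(1+\gamma)/2$. Combining these bounds proves the claim. ∎

We also use two classical facts.

**Lemma 2.6.** (a) [13] *If finitely many slabs cover a ball of radius $r$ in $H$, then their widths add up to at least $2r$.*

(b) (see [14]) *Let $S$ be a bounded linear operator on $H$. If $z$ is a boundary point of its spectrum or of its essential spectrum, then there are complex unit vectors $u^{(l)}$ with $(S^*-\bar z)u^{(l)}\to0$. In the second case they can be chosen weakly null.*

## Rate of convergence theorems

We begin with the bound that holds for all operators.

**Theorem 3.1.** *If $D_f$ is quasi-symmetric, then, for all $n\ge1$,*

$$\Delta_{n+1}\ge\frac{\Delta_n}{1+\kappa_N},\qquad\|x_{n+1}-q\|\ge\frac{D_f(q,x_1)}{\|\nabla f(x_1)-\nabla f(q)\|}\,(1+\kappa_N)^{-n}.$$

*In particular, $\|x_{n+1}-q\|\ge\frac12(N+1)^{-n}\|x_1-q\|$ in the Hilbert case.*

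*Proof.* Let $u_0=x_n$ and $u_i=\mathrm{Res}^f_{\lambda_n^iA_i}(u_{i-1})$, so that $u_N=y_n$. By Lemmas 2.1 and 2.3,

$$h_n(x_n)=D_f(u_0,u_N)\le\kappa_N\sum_iD_f(u_i,u_{i-1})\le-\kappa_Nh_n(q).$$

Put $\mu=\mu_{n+1,n}$, and apply (2.4) with $n+1$ in place of $n$. The choice $z=q$ gives $\Delta_{n+1}\ge-\mu h_n(q)$. Since $h_k(x_n)\le0$ for $k<n$, the choice $z=x_n$ gives $\Delta_n-\Delta_{n+1}\le\mu h_n(x_n)$. Therefore $\Delta_n-\Delta_{n+1}\le\kappa_N\Delta_{n+1}$. The norm estimates follow from (2.2). ∎

Let $\beta_N$ be the largest $\beta\geq0$ such that $\Delta_{n+1}\ge\beta\Delta_n$ holds for all choices of the $N$ operators, the parameters, $x_1$ and $n$.

**Theorem 3.2.** *If $f$ is cofinite, then*

$$\frac1{1+\kappa_N}\le\beta_N\le\frac1{1+\kappa_1}.$$

*Thus $\beta_1=1/(1+\kappa_1)$, and $\beta_N>0$ if and only if $D_f$ is quasi-symmetric.*

*Proof.* Only the upper bound remains to be shown. Fix $x\ne q$ in $E$, and let every $A_i$ be the normal cone operator of $\{q\}$, so that $y_n=q$. Put

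$$\xi=\nabla f(x)-\nabla f(q),\qquad z(t)=\nabla f^*(\nabla f(q)+t\xi),$$
$$\phi(t)=D_f(q,z(t))=f^*(\nabla f(q)+t\xi)-f^*(\nabla f(q))-t\langle\xi,q\rangle.$$

The function $\phi$ is strictly convex and $C^1$, with $\phi'(t)=\langle\xi,z(t)-q\rangle$ and $\phi(0)=\phi'(0)=0$. Since $f$ is finite everywhere, $\phi(t)/t\to\infty$ as $t\to\infty$. Hence the equation $\phi'(\tau(t))=\phi(t)/t$ defines an increasing homeomorphism $\tau$ of $(0,\infty)$ with $\tau(t)<t$.

Let $x_1=z(t_1)$ with $t_1>0$, and put $t_{n+1}=\tau(t_n)$. If $x_k=z(t_k)$ for $k\le n$, then $h_k(v)=t_k\langle\xi,v-q\rangle-\phi(t_k)$, and so

$$C_{n+1}=\{v:\langle\xi,v-q\rangle\le\phi'(t_{n+1})\}.$$

The point $z(t_{n+1})$ lies on the boundary of this set, where $(t_1-t_{n+1})\xi$ is an outer normal. By induction, $x_n=z(t_n)$ for all $n$. By (2.1),

$$\Delta_n=\phi(t_n)+(t_1-t_n)\phi'(t_n).$$

Given $m$, choose $t_1$ so that $t_m=1$. As $\tau$ has no fixed point, $t_1\to\infty$ when $m\to\infty$. Consequently

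$$\frac{\Delta_{m+1}}{\Delta_m}\longrightarrow\frac{\phi(1)}{\phi'(1)}=\frac{D_f(q,x)}{D_f(q,x)+D_f(x,q)}.$$

The infimum of this quotient over $x\neq q$ is $1/(1+\kappa_1)$. ∎

Next, we show that the ratio $1/(N+1)$ is attained by a system of convex minimization problems.

**Theorem 3.3.** *For each $N$, there are Lipschitz convex functions $g_1,\dots,g_N$ on the Euclidean plane with a common minimizer, parameters $\lambda_n^j=\lambda_n\to\infty$ and a point $x_1$ such that, with $A_j=\partial g_j$ and $f=\frac12\|\cdot\|^2$,*

$$\lim_{n\to\infty}\frac{\|x_{n+1}-q\|}{\|x_n-q\|}=\frac1{N+1}.$$

*Proof.* We construct the orbit first and the functions afterwards. Identify the plane with $\mathbb C$, where $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. Constants in $O(\cdot)$ depend only on $N$, and $m$ is a sufficiently large integer.

**Step 1.** *The orbit.* Put $\rho_1=1$ and $\rho_{n+1}=\theta_n\rho_n$, and define

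$$\theta_n=\tfrac34,\quad x_n=\rho_n\quad(n\le m),\qquad\quad\theta_n=\frac{1+n^{-1/2}}{N+1},\quad x_n=\rho_n(1+\mathrm in)\quad(n>m).$$

Then $1/(N+1)\le\theta_n\le3/4$ and $\rho_n\le(3/4)^{n-1}$. Let

$$c_n=2(1-\theta_n),\qquad\nu_n=\frac{1-x_{n+1}}{|1-x_{n+1}|},\qquad y_n=x_n-2\langle\nu_n,x_n-x_{n+1}\rangle\nu_n.$$

For $n<m$ we have $\nu_n=1$. For $n\ge m$ we have $\nu_n=1+O(n\rho_n)$ and $|x_k|=O(n\rho_n)$ for all $k\ge n$. Hence

$$2\langle\nu_n,x_n-x_{n+1}\rangle=c_n\rho_n+O(n^2\rho_n^2)>0,\qquad y_n=x_n-c_n\rho_n+O(n^2\rho_n^2),\tag{3.1}$$
$$\langle\nu_n,x_k-x_{n+1}\rangle\le-\tfrac14\rho_{n+1}+O(n^2\rho_n^2)<0\qquad(k>n+1),\tag{3.2}$$

where the error terms are absent for $n<m$.

By (3.1), the half-plane $\{z:|z-y_n|\le|z-x_n|\}$ equals $\{z:\langle\nu_n,z-x_{n+1}\rangle\le0\}$. Its nearest point to $x_1=1$ is $x_{n+1}$. By (3.2), $x_{n+1}$ also lies in all the earlier half-planes. Thus $x_{n+1}=P_{C_{n+1}}(x_1)$.

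**Step 2.** *The intermediate points.* Using the principal root, put

$$\sigma_n=(x_n/y_n)^{1/N}-1,\qquad u_n^j=x_n(1+\sigma_n)^{-j},\qquad d_n^j=u_n^{j-1}-u_n^j=\sigma_nu_n^j.$$

Then $u_n^0=x_n$ and $u_n^N=y_n$. We claim that

$$s_n^j:=\sup_{k>n}\langle d_n^j,u_k^j\rangle<\langle d_n^j,u_n^j\rangle\qquad(n\ge1,\ 1\le j\le N).\tag{3.3}$$

First let $n>m$. From (3.1),

$$\log(x_n/y_n)=-\mathrm ic_n/n+c_n\theta_n/n^2+O(n^{-3}).$$

Since $N\theta_n-c_n/2=n^{-1/2}$, it follows that

$$\sigma_n=-\frac{\mathrm ic_n}{Nn}+\frac{c_n}{N^2n^{5/2}}+O(n^{-3}),\qquad u_n^j=\mathrm in\rho_n\exp\Big(-\mathrm i\,\frac{1-jc_n/N}{n}+O(n^{-2})\Big).\tag{3.4}$$

For $k>n$, put $t=k\rho_k/(n\rho_n)$, so that $0<t\le(4/5)^{k-n}$. Then

$$u_k^j/u_n^j=t\big(1+O((k-n)n^{-2})\big)=t+O(n^{-2}).$$

Therefore, uniformly in $k>n$,

$$\frac{\langle d_n^j,u_n^j-u_k^j\rangle}{|u_n^j|^2}=\operatorname{Re}\big[\bar\sigma_n(1-u_k^j/u_n^j)\big]\ge\frac{c_n}{5N^2n^{5/2}}-O(n^{-3})>0.$$

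Now let $n\le m$, and put $b=2^{-j/N}\ge1/2$. For $n<m$, we have $u_n^j=b\rho_n$, and $d_n^j$ is real and positive. For $n=m$, both $u_m^j/(b\rho_m)$ and $d_m^j/|d_m^j|$ equal $1+O(m^2\rho_m)$. For $k>m$, we have $c_k\ge\log2$ and hence $1-jc_k/N\le b$. So (3.4) gives $\operatorname{Re}u_k^j\le\rho_k(b+O(1/m))$ and $|u_k^j|=O(m\rho_m)$. As $\rho_k\le\frac34\rho_n$ for all $k>n$, we obtain

$$\langle d_n^j,u_n^j-u_k^j\rangle\ge|d_n^j|\,\rho_n\big(b/4-O(1/m)\big)>0.$$

This proves (3.3).

**Step 3.** *The functions.* Put $\ell_n^j(z)=\langle d_n^j,z\rangle-s_n^j$. Then $\ell_n^j(u_n^j)>0$ and $\ell_n^j(u_k^j)\le0$ for $k>n$. Since $u_k^j\to0$, also $\ell_n^j(0)\le0$. Choose $\lambda_k\ge k$ recursively so large that

$$\ell_k^j(u_n^j)/\lambda_k\le\ell_n^j(u_n^j)/\lambda_n\qquad(n<k,\ 1\le j\le N).$$

The function $g_j=\max\{0,\sup_n\ell_n^j/\lambda_n\}$ is convex, Lipschitz and minimal at $0$. At $u_n^j$ it coincides with $\ell_n^j/\lambda_n$, so $d_n^j/\lambda_n\in\partial g_j(u_n^j)$. This means that $u_n^j=(I+\lambda_n\partial g_j)^{-1}u_n^{j-1}$.

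Hence $\{x_n\}$ is generated by (1.3), and $q=\lim x_n=0$ by [3]. Finally, $|x_{n+1}|/|x_n|\to1/(N+1)$. ∎

The remaining theorems concern the Hilbert case with constant parameters $\lambda_n^i=\lambda^i$. We write

$$T=(I+\lambda^NA_N)^{-1}\circ\cdots\circ(I+\lambda^1A_1)^{-1}.$$

If the graphs of the $A_i$ are linear subspaces, then $T$ is linear. (Affine graphs reduce to this case by a translation.) The relative error of the best Krylov method after $n$ evaluations of $T$ is then

$$R_n=\min\left\{\frac{\|p(T)x_1-q\|}{\|x_1-q\|}:\ p\in\mathbb R[t],\ \deg p\le n,\ p(1)=1\right\}.$$

**Theorem 3.4.** *In the Hilbert case, let the parameters be constant and the graphs of the $A_i$ linear. Suppose that, for some $\gamma\in(0,1)$,*

$$\|Tx-P_Fx\|\le\gamma\|x-P_Fx\|,\qquad\forall x\in H.\tag{3.5}$$

*Then there is a constant $C_\gamma$, depending only on $\gamma$, such that*

$$\log\frac{\|x_1-q\|}{\|x_{n+1}-q\|}\le C_\gamma\sqrt{\log\frac1{R_n}}\tag{3.6}$$

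*for every $x_1\notin F$ and every $n\ge1$ with $R_n>0$.*

*Proof.* Since $T$ commutes with translation by $q$, we may assume that $q=0$, that is, $x_1\in F^\perp$. A linear nonexpansive operator has the same fixed points as its adjoint, so $T$ maps $F^\perp$ into itself. Its norm there is at most $\gamma$. By (2.3) and (2.5), $x_k=p_k(T)x_1\in F^\perp$ for all $k$. Thus Lemma 2.4 applies.

Put $D=\log(1/R_n)$. The polynomial $t^n$ shows that

$$D\ge n\log(1/\gamma)\geq\log(1/\gamma).\tag{3.7}$$

In particular, (3.6) holds for large $C_\gamma$ whenever $\|x_{n+1}\|>\frac14\|x_1\|$. Otherwise, let $j\ge0$ be the largest integer with $\|x_{n+1}\|\le\frac14L^{-j}\|x_1\|$. It exists by Theorem 3.1. Lemma 2.4, together with Lemma 2.5 on $F^\perp$, gives

$$L^{j(j-1)/2}R_n\le p_{n+1}(2)R_n\le(3L)^n\frac{\|x_{n+1}\|}{\|x_1\|}\le(3L)^n.$$

By (3.7), $j(j-1)\le C'D$, where $C'$ depends only on $\gamma$. Hence $j\le1+\sqrt{C'D}$. The left side of (3.6) is less than $\log4+(j+1)\log L$, and (3.7) allows us to absorb the additive constants. ∎

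**Corollary 3.5.** *Under the assumptions of Theorem 3.4, suppose that the restriction of $T$ to the closure of its range is self-adjoint. If the spectral measure of $Tx_1$ for this restriction has a nonzero absolutely continuous part, then there is $C>0$ such that*

$$\|x_n-q\|\ge e^{-C\sqrt n}\,\|x_1-q\|,\qquad\forall n\ge1.$$

*Proof.* Put $a=x_1-q$. The spectral measures of $Ta$ and $Tx_1$ differ only by an atom at $1$. So the former dominates $c\,\omega$, where $c>0$ and $\omega$ is a probability measure on $[-1,1]$ with bounded density.

If $p(1)=1$ and $\deg p\le n$, then $p$ is a product of at most $n$ factors $(t-z)/(1-z)$. On $[-1,1]$, each factor has modulus at least $\frac13\min\{1,|t-\operatorname{Re}z|\}$. Hence $\int\log|p|\,d\omega\ge-C_1n$, with $C_1$ depending only on $\omega$. By Jensen's inequality,

$$\|p(T)a\|^2\ge\|p(T)Ta\|^2\ge c\int p^2\,d\omega\ge c\,e^{-2C_1n}.\tag{3.8}$$

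Thus $\log(1/R_n)=O(n)$, and (3.6) gives the result. ∎

The self-adjointness condition holds for the resolvent of one self-adjoint operator. It also holds for a product $P_2P_1$ of two orthogonal projections, which agrees with $P_2P_1P_2$ on its range. In the example of the Introduction, $T$ is injective and has purely absolutely continuous spectrum, so the corollary applies to every $x_1\ne0$.

**Theorem 3.6.** *There are a problem satisfying the assumptions of Theorem 3.4 and a constant $C$ such that, for each $n\geq1$, some starting point gives*

$$\|x_{n+1}-q\|\le2(3/4)^n\|x_1-q\|,\qquad R_n\ge e^{-Cn^2}.$$

*Hence the square root in (3.6) cannot be replaced by any function that is $o(\sqrt D)$ as $D\to\infty$.*

*Proof.* Let $H=\mathbb Re\oplus L^2(\frac14,\frac12)$ with $\|e\|=1$. Let $Te=e/2$, and let $T$ be multiplication by the variable on the second summand. This is realized by $A_1=T^{-1}-I$, $\lambda^1=1$ and $A_i=0$ for $i>1$. Here $F=\{0\}$ and $\gamma=1/2$.

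Put $r_k=(3/4)^{k-1}$, and define $\eta_1<\dots<\eta_{n+1}$ by

$$\eta_{n+1}=r_{n+1}/10,\qquad\eta_{k+1}=11\eta_k/r_k.$$

Then $\log(1/\eta_1)=O(n^2)$. Take $x_1=e+\eta_1w$, where $w$ is a constant function of norm one. Applying (3.8) to $w$ gives $R_n\ge e^{-Cn^2}$. It remains to prove that $\|x_k-r_ke\|\le\eta_k$ for $k\le n+1$.

Assume this up to some $k\le n$. For $l\le k$, the $l$th half-space is $\{z:\langle\nu_l,z-m_l\rangle\le0\}$, where $m_l=(x_l+Tx_l)/2$ and $\nu_l$ is the unit vector along $x_l-Tx_l$. We have

$$\|m_l-r_{l+1}e\|\le\eta_l,\qquad\|\nu_l-e\|\le4\eta_l/r_l.$$

Hence the point $\tilde x=x_1-\langle\nu_k,x_1-m_k\rangle\nu_k$ satisfies

$$\|\tilde x-r_{k+1}e\|\le2\eta_1+\eta_k+8\eta_k/r_k\le\eta_{k+1}.$$

Moreover, if $0\le s\le1$ and $\|z-se\|\le\eta_{n+1}$, then

$$|\langle\nu_l,z-m_l\rangle-(s-r_{l+1})|\le2\eta_{n+1}=r_{n+1}/5.$$

Taking $(z,s)=(x_1,1)$ shows that $x_1$ lies outside the $k$th half-space, so $\tilde x$ is its projection onto that half-space. Taking $(z,s)=(\tilde x,r_{k+1})$ shows that $\tilde x$ lies in all the earlier ones, because $r_{k+1}-r_{l+1}\le-r_{n+1}/3$ for $l<k$. Thus $x_{k+1}=\tilde x$, which completes the induction. ∎

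Lemma 2.4 does not require linearity. This lets us treat nonlinear problems, as well as linear ones with discrete spectrum.

**Theorem 3.7.** *In the Hilbert case, let the parameters be constant, let $F=\{0\}$, and assume (3.5). Suppose that $T=S+K$, where $S$ is bounded and linear, and $K$ maps bounded sets to relatively compact sets. Let $\Sigma$ be the spectrum of $S$ if $K=0$, and its essential spectrum otherwise. Suppose that the least number of discs of radius $\varepsilon$ covering $\Sigma$ is not $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. Then the starting points from which (1.3) converges linearly form a meagre subset of $H$.*

*Proof.* It suffices to show, for each positive integer $M$, that

$$G=\{x_1:\|x_{n+1}\|\le Me^{-n/M}\text{ for all }n\}$$

is nowhere dense. Let $B$ be a closed ball of radius $r>0$ with $0\notin B$.

**Step 1.** *Estimates on $B$.* By Lemma 2.4, there are $c>0$ and $n_0$ such that

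$$p_{n+1}(2)\ge e^{cn^2}\qquad(x_1\in B\cap G,\ n\ge n_0).\tag{3.9}$$

For every $x_1\in B$, identity (2.4) at $z=0$ gives

$$\|x_n\|^2+(1-\gamma^2)\sum_{k<n}\mu_{n,k}\|x_k\|^2\le\|x_1\|^2.$$

So the iterates are uniformly bounded. By Theorem 3.1, each $\mu_{n,k}$ is also bounded independently of $x_1\in B$.

**Step 2.** *Test vectors.* The boundary $\partial\Sigma$ satisfies the same covering hypothesis as $\Sigma$. Indeed, either $\partial\Sigma=\Sigma$, or the projection of $\partial\Sigma$ onto the real axis contains an interval. Hence, along a sequence $n\to\infty$, there are points $z_0,\dots,z_n\in\partial\Sigma$ at mutual distances at least $\delta_n\in(0,1)$, where $\log(1/\delta_n)=o(n)$.

Fix such an $n$ and a point $z\in\partial\Sigma$, and take $u^{(l)}$ from Lemma 2.6(b). By the compactness assumption on $K$,

$$\langle Tx,u^{(l)}\rangle-z\langle x,u^{(l)}\rangle\to0\qquad(l\to\infty)$$

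uniformly on bounded sets. Induction using (2.3), (2.5) and Step 1 shows that

$$\langle x_{n+1},u^{(l)}\rangle-p_{n+1}(z)\langle x_1,u^{(l)}\rangle\to0$$

uniformly for $x_1\in B$. We can therefore choose unit vectors $u_0,\dots,u_n$ such that

$$|p_{n+1}(z_j)|\,|\langle x_1,u_j\rangle|\le M+1\qquad(x_1\in B\cap G,\ 0\le j\le n).\tag{3.10}$$

**Step 3.** *An open set missing $G$.* Put $\eta=r/(2n+2)$. The real or the imaginary part of $u_j$ has norm at least $1/\sqrt2$. So $\{x:|\langle x,u_j\rangle|\le\eta\}$ lies in a closed slab of width $2\sqrt2\eta$. These widths add up to $\sqrt2r$. By Lemma 2.6(a), the open set

$$U=\{x\in\operatorname{int}B:|\langle x,u_j\rangle|>\eta\text{ for all }j\}$$

is nonempty. If $x_1\in U\cap G$, then (3.10) and Lagrange interpolation at $z_0,\dots,z_n$ give

$$p_{n+1}(2)\le(n+1)\Big(\frac{2+\|S\|}{\delta_n}\Big)^n\frac{M+1}{\eta}=e^{o(n^2)}.$$

For large $n$ this contradicts (3.9). Hence $U\cap G=\emptyset$, and $G$ is nowhere dense. ∎

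**Remark 3.8.** Theorem 3.7 applies to $Au=-u''$ on $L^2(0,\pi)$ with Dirichlet conditions, for which $T$ has the eigenvalues $(1+\lambda k^2)^{-1}$. It also applies to $Au=u-u''+V\arctan u$ on $L^2(\mathbb R)$ with $\lambda=1$, where $V\ge0$ is bounded and compactly supported. There $S=(2-d^2/dt^2)^{-1}$, $\Sigma=[0,\frac12]$, and $K(x)=-S(V\arctan Tx)$ is compact. The use of approximate eigenvectors and a plank theorem in the proof is familiar from the theory of operator orbits; see [15].

**Remark 3.9.** The constant $N+1$ reflects the known fact that a composition of $N$ firmly nonexpansive mappings is $N/(N+1)$-averaged [16]. The proof of Theorem 3.1 also applies to (1.2), because $Q_n$ contains both $x_n$ and $q$. Each new half-space then comes from a single resolvent, and summing over them gives $\Delta_{n+1}\ge\Delta_n/(1+\kappa_1)$. In the Hilbert case, (1.2) is therefore limited to the ratio $1/2$ for every $N$. For $N\ge2$, it is strictly slower than (1.3) on the problem of Theorem 3.3.

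**Remark 3.10.** Without quasi-symmetry, superlinear convergence can occur. In the proof of Theorem 3.2, take $E=\mathbb R$, $f^*(t)=t^2e^{-1/|t|}$, $q=0$ and $\xi=1$. Then $x_{n+1}/x_n=t_n/(1+2t_n)\to0$. Some restriction on the errors is also necessary. With the same operators and $f(x)=x^2/2$, any errors with $0<x_n+e_n\le x_n$ give $x_{n+1}=(x_n+e_n)/2$, which can be arbitrarily small.

**Remark 3.11.** The starting point in Theorem 3.6 depends on $n$. We do not know whether the order $e^{-C\sqrt n}$ in Corollary 3.5 is attained by a single orbit.
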